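\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seeapp}[1]{\textit{Proof: See Appendix #1.}\hfill$\square$}

\begin{document}
\title{Accelerated Decentralized Federated Learning with Correlated Random Local Training Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Decentralized Federated Learning (DFL) over wireless networks, the number of local training rounds varies across devices and iterations. Yan and Li bounded the error of DFL for a fixed schedule of these numbers, with an aggregation term whose bound does not vanish on non-i.i.d.\ data. We give a modified update whose convergence bound has no such term, needs no assumption on data similarity, and holds for random schedules that are correlated over time. When the training device follows any irreducible Markov chain on $N$ devices, the optimization error falls by a constant factor every $O(\chi\sqrt{\kappa}+\thit)$ iterations. Here $\kappa$ is the condition number, $\thit$ is the largest hitting time, and $\chi$ is a standard deviation of centered hitting times, which can be polynomially smaller than $\thit$. For every chain and every $\kappa\ge N$, we show that no zero-respecting algorithm improves this rate by more than a factor $O(\sqrt{\log N})$. A closed-form allocation of the local rounds attains the optimal statistical error at the same time. Finally, on a planar grid, one token carrying two vectors reaches error $\epsilon$ with $\tilde O((N+\sqrt{N\kappa})\log(1/\epsilon))$ transmissions, whereas accelerated training with spanning-tree aggregation uses order $N\sqrt{\kappa}\log(1/\epsilon)$.
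\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} devices that train a model together rarely have equal energy or computing speed. Yan and Li \cite{yan} therefore studied DFL in which device $i$ performs $\tau_{i,t}$ rounds of local training in iteration $t$. For smooth and strongly convex losses, their main result \cite[Theorem 1]{yan} bounds the error by an initial-error term, a gradient-noise term and an aggregation term. They use it to allocate the local rounds under energy budgets, and they aggregate over a Minimum Spanning Tree (MST) to save energy. Their bound on the aggregation term \cite[Theorem 2]{yan} requires bounded gradients and bounded gradient divergence, and it stays positive on non-i.i.d.\ data. Their schedule is also deterministic, whereas battery levels, fading and token passing produce schedules that are random and correlated over time.

Two kinds of schedules are well understood. In the first, all devices train in every iteration. Control variates then remove the effect of non-i.i.d.\ data \cite{scaffold}, also with unequal numbers of local rounds \cite{hew}, and sharper bounds for plain local training have been obtained recently \cite{patel}. With condition number $\kappa$, order $\sqrt\kappa$ iterations per constant-factor reduction of the optimization error are sufficient and necessary \cite{arjevani,wps}. In the second kind, one of $N$ devices is sampled independently in each iteration, and the optimal count is of order $N+\sqrt{N\kappa}$ \cite{lan,katyusha,ws}.

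Less is known for correlated schedules. The analyses of general participation in \cite{mifa,wangji,focus,zhu} do not give accelerated rates. For Markov sampling, Even \cite{even} gave a non-accelerated variance-reduced method governed by the hitting time $\thit$. He also proved lower bounds in terms of $\thit$ when smoothness is required only of the global loss. Beznosikov et al.\ \cite{beznosikov} obtained acceleration in terms of the mixing time $t_{\rm mix}$, but there the differences between devices act as noise and prevent linear convergence. An accelerated linear rate follows from either of two reductions. One can freeze the model until all devices have trained, which costs at least order $\thit\sqrt\kappa$. One can also skip iterations until the chain has mixed, as is done for token algorithms in \cite{hendrikx}, which costs at least order $t_{\rm mix}\sqrt{N\kappa}$. To our knowledge, the optimal rate under the per-device smoothness assumption of \cite{yan} was not known.

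We show that both reductions can lose a polynomial factor in $N$. The rate depends on how much of the future imbalance between devices can be predicted from the past. Our contributions are as follows.
\begin{itemize}
\item We prove a convergence bound for a modified DFL update with random and correlated $\tau_{i,t}$ (Theorem~\ref{t1}). It has no aggregation term and assumes neither bounded gradients nor bounded divergence.
\item For every irreducible Markov schedule, we obtain the iteration count $O(\chi\sqrt\kappa+\thit)$ with an explicit parameter $\chi$ (Theorem~\ref{t2}). For $\kappa\ge N$, a lower bound for the same chain matches it up to $O(\sqrt{\log N})$ (Theorem~\ref{t3}). The match is up to a constant on expanders and on tori of every fixed dimension other than four.
\item We give a closed-form allocation of local rounds with optimal statistical error (Theorem~\ref{t4}). We also give an aggregation scheme for planar grids whose communication energy and communication latency are both optimal up to $O(\log^{3/2}N)$ when $\kappa\ge N$ (Theorem~\ref{t5}).
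\end{itemize}

Section II presents the model and the update. Section III contains the convergence analysis, and Section IV applies it to energy budgets. Section V compares the rates with earlier ones, and Section VI concludes.

\section{System Model and Problem Formulation}
There are $N\ge2$ devices. For scalars or vectors $v=(v_1,\dots,v_N)$, let $\bar v=\frac1N\sum_iv_i$. For scalars, let $\sd(v)^2=\frac1N\sum_i(v_i-\bar v)^2$.

\subsection{DFL Over Wireless Networks}
Device $i$ has the loss $F_i(w)=\E_{\xi\sim\mathcal D_i}F_i(w,\xi)$, and the goal is the minimizer $w^*$ of $F=\frac1N\sum_iF_i$. We place the initial model at $w_0=0$. In iteration $t$, device $i$ computes $\tau_{i,t}\ge0$ stochastic gradients. The devices in $\mathcal A_t=\{i:\tau_{i,t}\ge1\}$ are called active.

Algorithm~\ref{alg} uses a constant $L$, learning rates $\eta_i$, and weight vectors $a_t,c_t\in\mathbb R^N$, all specified in Section III. Device $i$ stores a local model $x_i$, its latest shifted gradient $y_i$, and an estimate $u_i$ of its shifted gradient at $w^*$. The aggregation step uses the quadratic and linear forms
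\begin{equation}\label{forms}
K_c(v)=\frac1N\sum_{i=1}^Nc_i\Big(\frac{\|v_i\|^2}{2L}+\ip{\bar v}{v_i}\Big),\qquad
\ell_p(v)=\frac1N\sum_{i=1}^N\ip{p_i}{a_i\bar v+\beta_iv_i}.
\end{equation}

\begin{algorithm}[h]
\caption{DFL with a random training schedule}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_0=0$ and $x_i=y_i=u_i=0$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Set $a=a_t$, $c=c_t$, $b=c-a$ and $\beta_i=b_i\eta_i+a_i/L$.
\FOR{each $i\in\mathcal A_t$ in parallel}
\STATE $x_i\leftarrow\big[b_i\big(x_i-\eta_i(y_i-u_i)\big)+a_iw_{t-1}\big]/c_i$.
\STATE $y_i\leftarrow\frac1{m\tau_{i,t}}\sum_{j=1}^{\tau_{i,t}}\nabla F_i(x_i,\xi_{i,t,j})-x_i$, where $m$ is the strong convexity constant.
\ENDFOR
\STATE Set $p_i=y_i-u_i$ for $i\in\mathcal A_t$, and $p_i=0$ otherwise.
\STATE Let $\delta$ minimize $K_c(\delta)-\ell_p(\delta)$. Set $u\leftarrow u+\delta$ and $w_t=w_{t-1}-\bar\delta$.
\ENDFOR
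\end{algorithmic}
\end{algorithm}

Note that $w_t=-\bar u$ after every iteration. The optimality condition in Line 9 is
\[
\delta_j=\frac{L}{c_j}(\beta_jp_j+q)-L\bar\delta,\qquad q=\frac1N\sum_i(a_ip_i-c_i\delta_i).
\]
Both $q$ and $\bar\delta$ are linear combinations of the $p_i$ with scalar coefficients determined by the weights. Hence Line 9 needs two network-wide weighted sums, where \cite{yan} needs one. If one device is active, broadcasting its $p_i$ suffices. If idle devices cannot listen, a coordinator can hold the $u_j$ for them.

Unlike in \cite{yan}, the $\tau_{i,t}$ gradients are evaluated at one point. Device-specific momentum points go back to Lan and Zhou \cite{lan}, and the $u_i$ play the role of control variates as in \cite{scaffold}. The new ingredient is that the update of $u$ depends, through $c_t$, on a forecast of the schedule.

\subsection{Computation and Communication Model}
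As in \cite{yan}, each stochastic gradient costs device $i$ a fixed energy and time. Its computation budget is thus a number $S_i$ of gradients. Each transmission of a model-sized vector over a link also has a fixed cost. Since the schedule is random, we measure all costs in expectation.

\subsection{Problem Formulation}
For a given law of the active sets, we choose the algorithm and the numbers of local rounds to solve
\begin{equation}\label{prob}
\min\ \E\|w_T-w^*\|^2\qquad\text{s.t.}\quad\E\sum_{t=1}^T\tau_{i,t}\le S_i\quad\text{for all }i,
\end{equation}
in the worst case over the losses. If $F$ is $M$-smooth, then $F(w_T)-F(w^*)\le\frac M2\|w_T-w^*\|^2$, so our upper bounds also apply to the loss. In Section IV-B we choose the law as well, to reduce the communication energy.

\section{Convergence Analysis of DFL}
\subsection{Preliminaries}
The following assumptions hold throughout.
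\begin{assumption}
Each $F_i$ is $m$-strongly convex and $M$-smooth, and $\kappa=M/m>1$.
\end{assumption}
\begin{assumption}
The samples $\xi_{i,t,j}\sim\mathcal D_i$ are independent. Each stochastic gradient is unbiased, and $\E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma$.
\end{assumption}
\begin{assumption}
The schedule $(\tau_{i,t})$ is adapted to a filtration $(\mathcal F_t)$ that is independent of the samples. The losses are fixed before the schedule is drawn.
\end{assumption}

\begin{definition}\label{def}
Let $L\ge\kappa$ and $0<\eta_i\le1/(10L)$ be constants. Adapted weights $(a_t)_{t\ge1}$ and $(c_t)_{t\ge0}$ are admissible with rate $\theta\in(0,1)$ if, almost surely,
\begin{enumerate}
\item[(i)] $0\le a_{i,t}\le\frac18$, $a_{i,t}=0$ for $i\notin\mathcal A_t$, and $\frac1N\sum_ia_{i,t}^2/\eta_i\le\frac14$;
\item[(ii)] $\frac34\le c_{i,t}\le\frac54$ and $\sd(c_t)\le1/(3\sqrt L)$;
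\item[(iii)] $\E[c_t-a_t\mid\mathcal F_{t-1}]=(1-\theta)c_{t-1}$.
\end{enumerate}
\end{definition}

For any schedule and any $a$, condition (iii) is solved by
\[
c_{i,t}=1+\sum_{s=t+1}^T(1-\theta)^{t-s}\,\E[\theta-a_{i,s}\mid\mathcal F_t].
\]
Thus $c_{i,t}-1$ forecasts how far device $i$ will fall short of its share of future training. Condition (ii) restricts only this forecast, and not the realized gaps between the active iterations of a device.

\subsection{Convergence Bound}
Let $\Delta=8L\|w^*\|^2+\frac4{Lm^2N}\sum_i\|\nabla F_i(0)\|^2$.

\begin{theorem}\label{t1}
With admissible weights of rate $\theta$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\E\|w_T-w^*\|^2\le\underbrace{(1-\theta)^T\Delta}_{\text{initial error}}
+\underbrace{\frac{\sigma}{m^2N}\sum_{t=1}^T(1-\theta)^{T-t}\,\E\sum_{i\in\mathcal A_t}\frac{(\frac1N+\frac4L)a_{i,t}^2+8L\eta_i^2}{\tau_{i,t}}}_{\text{gradient noise}}.
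\end{equation}
\end{theorem}
\seeapp{A}

The two terms correspond to $A_1$ and $A_2$ in \cite[Theorem 1]{yan}. There is no aggregation term. Differences between the local datasets enter only through $\Delta$, whose effect decays geometrically.

\begin{remark}
Suppose that all $\tau_{i,t}\ge1$. Then $c_{i,t}=1$, $a_{i,t}=\theta$ and $\eta_i=4\theta^2$ are admissible for every $\theta\le1/(8\sqrt L)$. For $\sigma=0$ and $L=\kappa$, error $\epsilon$ takes $O(\sqrt\kappa\log(\Delta/\epsilon))$ iterations. For $\sigma>0$, $\tau_{i,t}=\tau$, $L=\max\{\kappa,N\}$ and $\theta=2\ln T/T$, the error is $O(\sigma\log T/(m^2N\tau T))$ for large $T$. Both statements hold on non-i.i.d.\ data, whereas the $O(1/\epsilon)$ count in \cite[Corollary 1]{yan} requires zero gradient divergence. Such rates are already known for full participation \cite{wps}. The new rates concern correlated schedules.
\end{remark}

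\subsection{Convergence Rate}
Let $(i_t)_{t\ge0}$ be a stationary irreducible Markov chain on the devices, with transition matrix $P$ and stationary law $\pi$. It need not be reversible or aperiodic. In iteration $t$ only device $i_t$ is active, and $\tau_{i,t}=n_{i,t}\mathbf 1\{i_t=i\}$ for given integers $n_{i,t}\ge1$.

Let $H(i,j)$ be the expected time to reach $j$ from $i$, with $H(j,j)=0$. Define
\begin{equation}\label{chi}
G_{ij}=H(i,j)-\sum_k\pi_kH(k,j),\qquad\chi=\max_i\sd(G_{i1},\dots,G_{iN}),\qquad\thit=\max_{i,j}H(i,j).
\end{equation}

\begin{theorem}\label{t2}
Let $L\ge\kappa$ and $0<\theta\le1/\big(20(\chi\sqrt L+\thit)\big)$. There are admissible weights of rate $\theta$, given explicitly by $P$ and the current state $i_t$, for which
\begin{equation}\label{markov}
\E\|w_T-w^*\|^2\le(1-\theta)^T\Delta+5\Big(1+\frac NL\Big)\frac{\sigma\theta^2}{m^2N^2}\sum_{i=1}^N\sum_{t=1}^T\frac{(1-\theta)^{T-t}}{\pi_in_{i,t}}.
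\end{equation}
\end{theorem}
\seeapp{B}

For the converse, call an algorithm \emph{zero-respecting} if its query points and its output are nonzero only in coordinates where some earlier gradient was nonzero. This standard class contains all methods that combine gradients linearly, including Algorithm~\ref{alg} and the method of \cite{yan}. Let $\gamma_{i,k}$ be the $k$-th largest minus the $k$-th smallest entry in row $i$ of $G$, and put
\[
\chi_*=\max_i\max_{1\le k\le N/2}\gamma_{i,k}\sqrt{k/N}.
\]

\begin{theorem}\label{t3}
For every irreducible $P$ and every $T$, there are quadratic losses satisfying Assumption 1, with $\|w^*\|=1$, on which the output of every zero-respecting algorithm satisfies
\[
\E\|w_T-w^*\|^2\ge\frac15\Big(1+\frac N{\kappa-1}\Big)^{-2}\exp\Big(-\frac{6T}{\chi_*\sqrt{\kappa-1}}\Big).
\]
This holds even if the algorithm knows the whole path of the chain and the active device computes arbitrarily many exact gradients. The value of $\Delta$ for these losses is bounded independently of $T$.
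\end{theorem}
\seeapp{C}

\begin{lemma}\label{lem}
Every irreducible chain satisfies
\[
\chi\le\thit\le3\sqrt N\chi,\qquad\chi\le\chi_*\sqrt{1+\ln N},\qquad\chi_*\ge\sqrt N/4.
\]
If $P$ is symmetric with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, then $\chi_*\ge1/(3(1-\lambda_2))$. If $P$ is also vertex-transitive, then
\begin{equation}\label{spec}
\chi^2=\sum_{k=2}^N(1-\lambda_k)^{-2}.
\end{equation}
\end{lemma}
\seeapp{F}

Theorems~\ref{t2} and~\ref{t3} and Lemma~\ref{lem} give the following rate.

\begin{corollary}\label{cor}
Let $\sigma=0$ and $L=\kappa\ge N$. For every irreducible chain, $\lceil80\chi\sqrt\kappa\ln(\Delta/\epsilon)\rceil$ iterations suffice for error $\epsilon<\Delta$. As $\epsilon\to0$, every zero-respecting algorithm needs $\Omega(\chi_*\sqrt\kappa\ln(1/\epsilon))$ iterations, where $\chi_*\ge\chi/\sqrt{1+\ln N}$.
\end{corollary}

\begin{remark}
For lazy, reversible and transitive chains, Peres et al.\ \cite{peres} showed that the square root of the sum in \eqref{spec} is comparable to the expected time until the paths of two independent copies of the chain intersect. For such chains and $\kappa\ge N$, the accelerated rate is therefore governed by the intersection time.
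\end{remark}

\section{Algorithm Design for Adaptive DFL}
\subsection{Allocation of the Local Training Rounds}
We first apply Theorem~\ref{t2} to problem \eqref{prob}. Under the budget $\pi_i\sum_tn_{i,t}\le S_i$, the noise term of \eqref{markov} is minimized over real $n_{i,t}$ by $n_{i,t}\propto(1-\theta)^{(T-t)/2}$. The next theorem shows that the resulting noise term is of optimal order among all algorithms. Let
\[
\varepsilon_{\rm st}=\frac{\sigma}{m^2N^2}\sum_{i=1}^N\frac1{S_i}.
\]

\begin{theorem}\label{t4}
Let $L=\max\{\kappa,N\}$, $\theta=1/(80\chi\sqrt L)$ and $S_i\ge2\pi_iT$. The allocation
\begin{equation}\label{alloc}
n_{i,t}=\Big\lceil\frac{\theta S_i}{4\pi_i}(1-\theta)^{(T-t)/2}\Big\rceil
\end{equation}
meets the budgets in \eqref{prob} and gives
\[
\E\|w_T-w^*\|^2\le e^{-\theta T}\Delta+80\,\varepsilon_{\rm st}.
\]
Conversely, for every $D>0$, any algorithm that meets the budgets has error at least $\min\{D^2,\varepsilon_{\rm st}\}/16$ on some instance with $\|w^*\|\le D$.
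\end{theorem}
\seeapp{D}

Each device computes \eqref{alloc} from its own budget. The allocation increases with $t$, which agrees with the recommendation of \cite{yan} and with the growing batches of \cite{friedlander}. If a latency constraint caps the rounds per iteration at $\tau_0$, truncating \eqref{alloc} adds at most $\frac{10\sigma\theta}{m^2N^2\tau_0}\sum_i\pi_i^{-1}$ to the bound, by \eqref{markov}.

\subsection{Energy-Saving Aggregation}
Consider $N=4^h$ devices, $h\ge2$, on a $2^h\times2^h$ grid. Sending one vector between neighbors costs one unit of energy and one time slot. Independent sampling has the smallest possible order of $\chi$, but consecutive active devices are about $\sqrt N$ hops apart. A nearest-neighbor walk takes one hop per iteration, but its $\chi$ is of order $N$. A suitably correlated schedule nearly attains both advantages.

For $0\le k\le h$, partition the grid into dyadic squares of side $2^k$, called level-$k$ squares. In each iteration, choose $k\in\{1,\dots,h\}$ with probability $2^{-k}$ and move to a uniform device of the current level-$k$ square. With the remaining probability $2^{-h}$, stay at the current device.

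\begin{theorem}\label{t5}
This chain has $\chi\le\sqrt{3Nh}$ and $\thit\le6N$. With the weights of Theorem~\ref{t2}, Algorithm~\ref{alg} can be run by one token that carries two vectors and makes at most $8h$ hops per iteration on average. Hence, for $\sigma=0$ and $L=\kappa$, the expected total communication energy and communication latency for error $\epsilon\le\Delta/2$ are
\[
O\Big(\big(\sqrt{N\kappa\log N}+N\big)\log N\,\log\frac\Delta\epsilon\Big).
\]
Conversely, let $\kappa\ge2$. Consider any protocol, with any adaptive schedule, in which each device is zero-respecting with respect to its own gradients and received messages. As $\epsilon\to0$, both costs are $\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ in the worst case.
\end{theorem}
\seeapp{E}

For $\kappa\ge N$, a single token is thus within $O(\log^{3/2}N)$ of the best communication latency achievable with all links working in parallel. For $\sigma>0$, Theorem~\ref{t4} applies to this chain without change.

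\section{Comparison Results}
The comparisons in this section are analytical, and we report no simulations.

\textit{1) Convergence rate:} Consider the lazy random walk on the torus $\mathbb Z_n^d$, with $N=n^d$ and $d$ fixed. The eigenvalue at frequency $k\in(-n/2,n/2]^d$ satisfies $1-\lambda\asymp\|k\|^2/n^2$. Hence \eqref{spec} gives $\chi^2\asymp n^4\sum_{r=1}^nr^{d-5}$, and Lemma~\ref{lem} gives $\chi_*=\Omega(\max\{n^2,\sqrt N\})$. Table~\ref{tab} compares these values with the better of the two reductions in Section I, using the standard hitting and mixing times \cite{levin}. For $d\ge5$ the walk is as good as independent sampling, although its mixing time is polynomial in $N$. Lemma~\ref{lem} also gives matching bounds of order $\sqrt N$ on regular expanders.

\begin{table}[h]
\caption{Order of the factor multiplying $\sqrt\kappa\log(1/\epsilon)$ on tori, for $\kappa\ge N$}\label{tab}
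\centering
\begin{tabular}{l|ccccc}
\hline
&$d=1$&$d=2$&$d=3$&$d=4$&$d\ge5$\\\hline
Reductions: $\min\{\thit,t_{\rm mix}\sqrt N\}$&$N^2$&$N\log N$&$N$&$N$&$N^{1/2+2/d}$\\
Upper bound (Theorem~\ref{t2})&$N^2$&$N$&$N^{2/3}$&$\sqrt{N\log N}$&$\sqrt N$\\
Lower bound (Theorem~\ref{t3})&$N^2$&$N$&$N^{2/3}$&$\sqrt N$&$\sqrt N$\\\hline
\end{tabular}
\end{table}

\textit{2) Aggregation energy:} On the grid with $\kappa\ge N$, count the energy per constant-factor reduction of the error. Accelerated gradient descent with the MST aggregation of \cite{yan} uses order $N\sqrt\kappa$. Independent sampling of single devices \cite{lan} has the same cost once routing is included. Sampling $\sqrt N$ devices per iteration \cite{katyusha} and joining them by a shortest tree uses order $N^{3/4}\sqrt\kappa$. Theorem~\ref{t5} lowers the exponent of $N$ to $1/2$ and shows that it cannot be lowered further.

\section{Conclusions}
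We have given a convergence bound for DFL that has no aggregation term and covers correlated random schedules. For Markov schedules it yields a nearly optimal accelerated rate, an optimal statistical error, and an aggregation scheme with nearly optimal energy on planar grids.

The results have several limits. The factor $\sqrt{\log N}$ in Corollary~\ref{cor} remains open, for example on the four-dimensional torus. The weights require the law of the schedule. Theorem~\ref{t3} covers only zero-respecting algorithms and Markov schedules with one active device. Theorem~\ref{t5} controls the total communication energy and not that of each device.

\appendices
\section{Proof of Theorem~\ref{t1}}
Let $f_i(x)=F_i(x)/m-\|x\|^2/2$, which is convex and $L$-smooth. Put
\[
y_i^*=\nabla f_i(w^*),\qquad e_i=u_i-y_i^*,\qquad\phi_i(x)=f_i(x)-f_i(w^*)-\ip{y_i^*}{x-w^*}.
\]
Since $\nabla F(w^*)=0$, we have $w^*=-\overline{y^*}$. The current global model $w$ therefore satisfies $w-w^*=-\bar e$. Smooth convex functions satisfy \cite[Theorem 2.1.5]{nesterov}
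\begin{equation}\label{interp}
\phi_i(x')\ge\phi_i(x)+\ip{\nabla\phi_i(x)}{x'-x}+\frac{\|\nabla\phi_i(x')-\nabla\phi_i(x)\|^2}{2L}.
\end{equation}
We apply \eqref{interp} between consecutive points and against the optimum, as in the analysis of optimal gradient methods \cite{item}.

\textit{Step 1: A potential that is linear in the weights.} Define $\rho_i$ by $1/\eta_i=L+1/\rho_i$, so that $0<\rho_i\le1/(9L)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\eta_i\|v+v'\|^2\le\|v\|^2/L+\rho_i\|v'\|^2.
\end{equation}
With $\zeta_i=y_i-\nabla f_i(x_i)$, let
\[
\Psi_i=\phi_i(x_i)-\frac{\eta_i}2\|y_i-y_i^*\|^2+\frac{\rho_i}2\|\zeta_i\|^2,\qquad V(c)=K_c(e)+\frac1N\sum_ic_i\Psi_i.
\]
We write $V_t(c)$ for its value at the state after iteration $t$. Inequality \eqref{interp} gives $\phi_i(x_i)\ge\|\nabla\phi_i(x_i)\|^2/(2L)$, so $\Psi_i\ge0$ by \eqref{cs}.

Let $\|v\|_N^2=\frac1N\sum_i\|v_i\|^2$. If $c$ satisfies (ii), then
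\[
\Big|\frac1N\sum_i(c_i-\bar c)\ip{\bar v}{v_i}\Big|\le\sd(c)\|\bar v\|\|v\|_N\le\frac{\|\bar v\|^2}4+\frac{\|v\|_N^2}{9L}.
\]
It follows that
\begin{equation}\label{coer}
\frac12\|\bar v\|^2+\frac1{4L}\|v\|_N^2\le K_c(v)\le\frac32\|\bar v\|^2+\frac3{4L}\|v\|_N^2.
\end{equation}
In particular, $\delta$ in Line 9 is well defined, and $V_T(c_T)\ge\frac12\|w_T-w^*\|^2$.

Let $g_0^2=\frac1N\sum_i\|\nabla f_i(0)\|^2$. Initially $\|e\|_N^2\le2g_0^2+2L^2\|w^*\|^2$ and $\bar\Psi\le\frac L2\|w^*\|^2+g_0^2/(18L)$. Hence $V_0(c_0)\le4L\|w^*\|^2+2g_0^2/L=\Delta/2$.

\textit{Step 2: Local training.} Fix $t$. Let $\E_t$ denote expectation given $\mathcal F_t$ and all samples of earlier iterations. Fix an active device and drop its index, except in $e_i$. A superscript $+$ marks updated values. Put
\[
r=\nabla\phi(x^+),\qquad d=r-\nabla\phi(x),\qquad\tilde p=\E_tp=r-e_i,\qquad s=\E_t\|\zeta^+\|^2\le\frac\sigma{m^2\tau_{i,t}}.
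\]
Apply \eqref{interp} at $x^+$, once with $x'=x$ and weight $b$, and once with $x'=w^*$ and weight $a$. This gives
\[
c\phi(x^+)-b\phi(x)\le\ip r{cx^+-bx-aw^*}-\frac{b\|d\|^2+a\|r\|^2}{2L}.
\]
Since $u-y=d-\zeta-\tilde p$, Line 5 gives $cx^+-bx-aw^*=b\eta(d-\zeta-\tilde p)-a\bar e$. Since $r-(d-\zeta)=y-y^*$, inequality \eqref{cs} gives
\[
2\eta\ip r{d-\zeta}=\eta\big(\|r\|^2+\|d-\zeta\|^2-\|y-y^*\|^2\big)\le\eta\|r\|^2+\frac{\|d\|^2}L+\rho\|\zeta\|^2-\eta\|y-y^*\|^2.
\]
Combining these three relations,
\[
c\phi(x^+)-\frac{b\eta}2\|r\|^2\le b\Psi-a\ip r{\bar e}-b\eta\ip r{\tilde p}-\frac a{2L}\|r\|^2.
\]
By unbiasedness, $\E_t\Psi^+=\phi(x^+)-\frac\eta2\|r\|^2+\frac{\rho-\eta}2s$. We use $c\ge b$, substitute $r=e_i+\tilde p$, and use $b\eta+a/(2L)\ge\beta/2$ to get
\[
c\,\E_t\Psi^+\le b\Psi-a\Big(\frac{\|e_i\|^2}{2L}+\ip{\bar e}{e_i}\Big)-\ip{\tilde p}{a\bar e+\beta e_i}-\frac\beta2\|\tilde p\|^2+\frac{c(\rho-\eta)}2s.
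\]
This also holds for an idle device, with $a=0$, $\tilde p=0$ and $s=0$. Averaging over all devices,
\begin{equation}\label{local}
\frac1N\sum_ic_i\E_t\Psi_i^+\le\frac1N\sum_ib_i\Psi_i-K_a(e)-\ell_{\tilde p}(e)-\frac R2+\frac1{2N}\sum_ic_i(\rho_i-\eta_i)s_i,
\end{equation}
where $R=\frac1N\sum_i\beta_i\|\tilde p_i\|^2$.

\textit{Step 3: Aggregation.} The optimality of $\delta$ gives
\begin{equation}\label{agg}
K_c(e+\delta)=K_c(e)+\ell_p(e)+K_c(\delta),\qquad K_c(\delta)=\max_v\{\ell_p(v)-K_c(v)\}.
\end{equation}
We insert the lower bound \eqref{coer} and maximize separately over $\bar v$ and the $v_i$. This yields
\[
K_c(\delta)\le\frac12\Big\|\frac1N\sum_ia_ip_i\Big\|^2+\frac LN\sum_i\beta_i^2\|p_i\|^2.
\]
By (i) and (ii), $\frac58\le b_i\le\frac54$. Hence $L\beta_i\le\frac14$ and $\frac1N\sum_ia_i^2/\beta_i\le\frac25$. The vectors $p_i-\tilde p_i$ are conditionally independent and centered, with second moments $s_i$. By the Cauchy--Schwarz inequality,
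\begin{equation}\label{heat}
\E_tK_c(\delta)\le\Big(\frac15+\frac14\Big)R+\frac1N\sum_i\Big(\frac{a_i^2}{2N}+L\beta_i^2\Big)s_i.
\end{equation}
Moreover, $L\beta_i^2\le\frac{25}8L\eta_i^2+2a_i^2/L$ and $\frac12c_i(\rho_i-\eta_i)\le\frac{25}{36}L\eta_i^2$. Combining \eqref{local}--\eqref{heat} with $K_c-K_a=K_b$, we obtain
\[
\E_tV_t(c_t)\le V_{t-1}(c_t-a_t)+\frac1N\sum_{i\in\mathcal A_t}\Big(\frac{a_{i,t}^2}{2N}+\frac{2a_{i,t}^2}L+4L\eta_i^2\Big)\frac\sigma{m^2\tau_{i,t}}.
\]

\textit{Step 4: Averaging over the schedule.} The map $c\mapsto V_{t-1}(c)$ is linear. Its coefficients are determined by $\mathcal F_{t-1}$ and the earlier samples. Assumption 3 and (iii) therefore give
\[
\E V_{t-1}(c_t-a_t)=(1-\theta)\E V_{t-1}(c_{t-1}).
\]
Unrolling the recursion and using the bounds on $V_0$ and $V_T$ from Step 1 proves \eqref{main}.

\section{Proof of Theorem~\ref{t2}}
Let $\Pi=\mathbf 1\pi^{\top}$ and $Z=(I-P+\Pi)^{-1}-\Pi$. Every finite irreducible chain satisfies \cite[Chapter 2]{aldous}
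\begin{equation}\label{Z}
(I-P)Z=Z(I-P)=I-\Pi,\quad Z\mathbf 1=0,\quad\pi^{\top}Z=0,\quad\pi_jH(i,j)=Z_{jj}-Z_{ij}.
\end{equation}
The mean return time to $i$ is $1/\pi_i$, so $1/\pi_i\le1+\thit\le2\thit$.

Let $W=\operatorname{diag}(1/\pi_i)$, and let $J$ be the all-ones matrix. By \eqref{Z}, we have $G=-ZW$, $\pi^{\top}G=0$ and $(I-P)G=J-W$. Since $|G_{ij}|\le\thit$, we also have $\sum_j|Z_{ij}|\le\thit$. Define
\[
B=\theta\sum_{n\ge0}(\theta Z)^nG,\qquad A=\theta W,\qquad C=J+PB,\qquad\eta_i=\frac{4\theta^2}{N\pi_i^2}.
\]
The series converges because $\theta\thit\le1/20$. Let $a_t$ and $c_t$ be the rows of $A$ and $C$ with index $i_t$. This is a variant of the Poisson-equation device used in stochastic approximation \cite{bmp}, but here its solution enters the algorithm.

We have $B=\theta G+\theta ZB$ and $\pi^{\top}B=0$, so $(I-P)B=\theta(J-W)+\theta B$. Equivalently,
\begin{equation}\label{CA}
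C-A=(1-\theta)(J+B).
\end{equation}
Multiplying by $P$ gives $P(C-A)=(1-\theta)C$, which is (iii).

Fix any seminorm on rows. Left multiplication by $Z$ increases the largest row seminorm by a factor of at most $\thit$, and left multiplication by $P$ does not increase it. We apply this to the maximum norm and to $\sd$. All entries of $B$ and $PB$ then have modulus at most $1/19$, and all their rows have $\sd\le1/(19\sqrt L)$. This proves (ii).

By \eqref{CA}, each row $A_i$ of $A$ has $\sd(A_i)\le2/(19\sqrt L)$. Also $\sd(A_i)^2=\theta^2(N-1)/(N\pi_i)^2\ge\eta_i/8$. Hence $\eta_i\le32/(361L)\le1/(10L)$. Furthermore, $\theta/\pi_i\le2\theta\thit\le1/10$ and $\frac1N\sum_ia_{i,t}^2/\eta_i=\frac14$. This proves (i).

Finally, $8L\eta_i^2\le\frac45\eta_i$. When $i_t=i$, the numerator in \eqref{main} is therefore at most $5(1+N/L)\theta^2/(N\pi_i^2)$. This event has probability $\pi_i$, and \eqref{markov} follows.

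\section{Proof of Theorem~\ref{t3}}
We split Nesterov's chain function between two groups of devices, as in \cite{arjevani,scaman,even}. The new step is to choose the groups from a row of $G$. Let $(i,k)$ attain $\chi_*$, and put $g(j)=G_{ij}$ and $\gamma=\gamma_{i,k}>0$. Let $U_1$ consist of $k$ devices with the largest values of $g$, and $U_0$ of $k$ devices with the smallest values.

\textit{Step 1: The chain rarely alternates between the groups.} Let $(X_s)_{s\in\mathbb Z}$ be the stationary time-reversed chain, with transition matrix $P^*_{jl}=\pi_lP_{lj}/\pi_j$. By \eqref{Z},
\[
(P^*g-g)(j)=\frac{(Z-ZP)_{ij}}{\pi_j}=\frac{\mathbf 1\{j=i\}}{\pi_i}-1\ge-1.
\]
Let $I_s\in\{0,1\}$ be the index of the group that $X$ visited most recently, up to and including time $s$. By stationarity, the changes $0\to1$ and $1\to0$ of $I$ have the same probability $\nu$ in each step. At these changes, $X$ enters $U_1$ and $U_0$, respectively. Stationarity also gives
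\begin{align*}
0&=\E[I_{s+1}g(X_{s+1})-I_sg(X_s)]\\
&=\E\big[I_s\big(g(X_{s+1})-g(X_s)\big)\big]+\E[(I_{s+1}-I_s)g(X_{s+1})]\ge-1+\nu\gamma.
\end{align*}
Delete from $i_1,\dots,i_T$ the devices outside $U_0\cup U_1$. Let $n$ be the number of maximal runs within one group in the remaining sequence. Time reversal does not change $n$, so
\begin{equation}\label{runs}
\E n\le1+2\nu T\le1+2T/\gamma.
\end{equation}

\textit{Step 2: The losses.} Put $\mu=k(\kappa-1)/(2N)$, and define $\omega>0$ by $2\cosh\omega=2+1/\mu$. Then $\omega\le\mu^{-1/2}$ and $e^\omega\le2+1/\mu$. Take a dimension $d\ge T+1/\omega$. For $x=(x^1,\dots,x^d)$ and a constant $x^0>0$, let
\[
q_j(x)=(x^j-x^{j+1})^2\quad(0\le j<d),\qquad q_d(x)=(1-e^{-\omega})(x^d)^2.
\]
For $r\in\{0,1\}$, each device in $U_r$ has the loss
\[
\frac m2\|x\|^2+\frac{M-m}4\sum_{j\equiv r\ (\mathrm{mod}\ 2)}q_j(x).
\]
All other devices have the loss $\frac m2\|x\|^2$. The terms of one parity involve disjoint coordinates, so Assumption 1 holds. The global loss is $\frac m2(\|x\|^2+\mu\sum_jq_j(x))$. Direct substitution shows that its minimizer has coordinates $x^0e^{-\omega j}$. We choose $x^0$ so that $\|w^*\|=1$. Then $x^0\le e^\omega$, which bounds $\Delta$ independently of $T$.

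\textit{Step 3: The error.} Coordinate $j+1$ can first become nonzero only through $q_j$, and consecutive terms belong to different groups. Each run therefore makes at most one new coordinate nonzero, however many gradients are computed. The output is supported on the first $n\le T$ coordinates, so
\begin{equation}\label{tail}
\|w_T-w^*\|^2\ge e^{-2\omega n}\big(1-e^{-2\omega(d-n)}\big)\ge(1-e^{-2})e^{-2\omega n}.
\end{equation}
By Jensen's inequality and \eqref{runs}, the expected error is at least $(1-e^{-2})e^{-2\omega}e^{-4\omega T/\gamma}$. The theorem follows from
\[
e^{-2\omega}\ge\frac14\Big(1+\frac N{\kappa-1}\Big)^{-2},\qquad\frac{4\omega}\gamma\le\frac{4\sqrt2}{\chi_*\sqrt{\kappa-1}}.
\]

\section{Proof of Theorem~\ref{t4}}
Lemma~\ref{lem} gives $\thit\le3\chi\sqrt L$, so Theorem~\ref{t2} applies. Since $\sum_{j\ge0}(1-\theta)^{j/2}\le2/\theta$, we have
\[
\pi_i\sum_tn_{i,t}\le\frac{S_i}2+\pi_iT\le S_i,\qquad\sum_t\frac{(1-\theta)^{T-t}}{\pi_in_{i,t}}\le\frac8{\theta^2S_i}.
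\]
Substituting into \eqref{markov}, with $N/L\le1$, proves the upper bound.

For the converse we may assume $\sigma>0$, and we use Le Cam's two-point method. Let $v^2=\min\{D^2,\varepsilon_{\rm st}/4\}$ and $v_i=vNS_i^{-1}/\sum_jS_j^{-1}$. Consider the two scalar instances $F_i(w)=\frac m2(w\mp v_i)^2$, with Gaussian gradient noise of variance $\sigma$. Their minimizers are $\pm v$. By the chain rule, the Kullback--Leibler divergence between the laws of the observations is at most
\[
\sum_iS_i\frac{(2mv_i)^2}{2\sigma}=\frac{2v^2}{\varepsilon_{\rm st}}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the instances, the output is therefore at distance at least $v$ from the minimizer with probability at least $1/4$. Its error is at least $v^2/4\ge\min\{D^2,\varepsilon_{\rm st}\}/16$.

\section{Proof of Theorem~\ref{t5}}
\textit{Step 1: The chain.} Let $E_k$ be the orthogonal projection that averages over level-$k$ squares. Then $P=2^{-h}I+\sum_{k=1}^h2^{-k}E_k$ is symmetric and vertex-transitive. The range of $E_{k-1}-E_k$ has dimension $3\cdot4^{h-k}$, and on it $I-P$ has the eigenvalue $\sum_{l=k}^h2^{-l}\ge2^{-k}$. By \eqref{spec}, $\chi^2\le3Nh$. The matrix $Z$ is positive semidefinite with constant diagonal, so $|G_{ij}|=N|Z_{ij}|\le\operatorname{tr}Z\le3N$. Hence $H(i,j)=G_{ij}-G_{jj}\le6N$.

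\textit{Step 2: The token.} Let $l(i,j)$ be the level of the smallest square containing $i$ and $j$. The automorphisms of the tree of squares preserve $P$, and they act transitively on the pairs with a given value of $l$. So there are constants $\alpha_0,\dots,\alpha_h$ and $\alpha$ such that, when device $i$ is active, Line 9 gives $\delta_j=\alpha_{l(i,j)}p_i$ and $\bar\delta=\alpha p_i$.

Let $Y_Q$ be the sum of all past vectors $p_i$ produced in the square $Q$, and let $Y$ be this sum for the whole grid. Let $O_Q$ be the contribution to $u_j$ of those produced outside $Q$. It is the same for every $j\in Q$. If $Q'$ is a child of a level-$k$ square $Q$, then
\[
w=-\alpha Y,\qquad u_j=O_{\{j\}}+\alpha_0Y_{\{j\}},\qquad O_{Q'}=(O_Q+\alpha_kY_Q)-\alpha_kY_{Q'}.
\]
Choose a leader device in each square. While the token is outside $Q$, the vector $Y_Q$ is constant, and the leader stores it. While the token is inside $Q$, the vectors $O_Q$ and $Y-Y_Q$ are constant, and the leader stores them. All these vectors are initially zero.

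To move from $i$ to $j$, the token climbs through the leaders to level $l(i,j)$, carrying $Y$. Each leader on the way recovers its current $Y_Q$. The token then descends to $j$, carrying $Y$ and $O_Q+\alpha_kY_Q$ from each square $Q$ to the next. Each leader on the way computes its two stored vectors, and device $j$ obtains $w$ and $u_j$.

A level-$k$ leader is within $2^{k+1}$ hops of the leaders of its children. A move within a level-$k$ square thus takes at most $2^{k+3}$ hops, and the mean is at most $\sum_k2^{-k}2^{k+3}=8h$. Theorem~\ref{t2} now gives the upper bound.

\textit{Step 3: The converse.} Use the losses of Appendix C, with $U_0$ and $U_1$ the leftmost and rightmost quarters of the columns. Then $k=N/4$ and $\omega\le\sqrt{8/(\kappa-1)}$. Between the first appearances of coordinates $j$ and $j+1$, coordinate $j$ must travel from one group to the other. This takes at least $\sqrt N/2$ successive transmissions.

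Suppose that the expected energy or the expected latency is at most $\Gamma$. By Markov's inequality, with probability at least $1/2$, at most $n_0=1+4\Gamma/\sqrt N$ coordinates appear. In dimension $d\ge n_0+1/\omega$, the calculation in \eqref{tail} gives an expected error of at least $\frac12(1-e^{-2})e^{-2\omega n_0}$. This is at most $\epsilon$ only if $\Gamma=\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ as $\epsilon\to0$.

\section{Proof of Lemma~\ref{lem}}
The bound $\chi\le\thit$ follows from $|G_{ij}|\le\thit$. Next,
\[
H(i,j)+H(j,i)=(G_{ij}-G_{ii})+(G_{ji}-G_{jj})\le2\max_l\gamma_{l,1}.
\]
Since $\gamma_{l,1}\le\sqrt{2N}\chi$, we get $\thit\le3\sqrt N\chi$. Since $\gamma_{l,1}\le\sqrt N\chi_*$ and $\thit\ge\max_i\pi_i^{-1}-1\ge N/2$, we get $\chi_*\ge\sqrt N/4$.

Let $z$ be a median of row $i$ of $G$. Pairing the $k$-th largest entry with the $k$-th smallest gives
\begin{align*}
\frac1N\sum_j(G_{ij}-z)^2&\le\frac1N\sum_{k\le N/2}\gamma_{i,k}^2\le\chi_*^2\sum_{k\le N/2}\frac1k,\\
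\frac1N\sum_j|G_{ij}-z|&=\frac1N\sum_{k\le N/2}\gamma_{i,k}\le\sqrt2\,\chi_*.
\end{align*}
The first line gives $\chi^2\le\chi_*^2(1+\ln N)$.

If $P$ is symmetric, then $G=-NZ$ has rows of mean zero. The second line then gives $|z|\le\sqrt2\chi_*$ and $\sum_j|Z_{ij}|\le2\sqrt2\chi_*$. The eigenvalue $1/(1-\lambda_2)$ of $Z$ is therefore at most $3\chi_*$. Finally, row $i$ of $G$ has variance $N(Z^2)_{ii}$. If $P$ is vertex-transitive, this equals $\operatorname{tr}Z^2$, which proves \eqref{spec}.

\end{document}
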